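# The Number of Dominant Triplets in Perfect Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-graphoid independence relation can be stored as the list of its dominant triplets. We determine how long this list is when the relation has a directed perfect map. On $n$ variables it has at most $2^n-2$ entries, with equality only for the graph without arcs, whereas a general probability distribution may require order $4^n/n$. For almost every directed acyclic graph the list has just $n^{1+o(1)}$ entries, of which $n^{o(1)}$ describe the stable part. We establish both numbers up to a polylogarithmic factor. The list can be generated from the graph with polynomial delay. The upper bound also gives a necessary condition for the existence of a perfect map that does not follow from Pearl's conditions.

## 1 Introduction

The independence relation of a probabilistic model on $n$ variables may contain close to $4^n$ statements. Studený [16] proposed to store only the dominant ones, from which all others follow by decomposition and weak union. De Waal and Van der Gaag [18] refined this representation by treating separately the stable statements, which persist under all further evidence. In [19] they showed that, if the relation has a directed perfect map, then every dominant statement of its stable part involves all variables. This gives a test whose running time is linear in the size of the representation.

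The size itself appears not to have been studied for relations with a perfect map. Algorithms for computing dominant statements from a generating set are given in [1, 8, 16, 18], and Studený [15] bounded their number for relations generated by two statements. Peña [10] compared dominant with elementary statements and observed on examples that the former need less storage. Bolt and Van der Gaag [3] gave bounds for bases of elementary statements. We know of no earlier bound for directed graphs beyond those obtained by counting all statements, and of no result on the typical size.

In this paper we determine the largest and the typical size. The largest is exactly $2^n-2$. For separation in undirected graphs this bound is elementary, since a dominant statement is fixed by its first set of variables. For d-separation that argument fails, and we use an injection into a marginal and a conditional model instead. The typical size is far smaller. With
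$$\lambda=\log\frac{\log n}{\log\log n},$$
where all logarithms have base 2, almost every relation with a directed perfect map has $n\,2^{\lambda^2+O(\lambda)}$ dominant statements, and its stable part has $2^{\lambda^2+O(\lambda)}$. The complete list therefore takes $n^{2+o(1)}$ bits, which is little more than the adjacency matrix of the graph.

Section 2 reviews dominance and stability. Section 3 describes the dominant statements of a graph as certain partitions of its vertices, and Section 4 studies these partitions under removal of a sink. The largest and the typical size are derived in Sections 5 and 6. Section 7 gives the consequences for network construction, and Section 8 concludes.

## 2 Dominance revisited

Let $V$ be a set of $n$ variables. A *triplet* $\langle X,Y|Z\rangle$ consists of pairwise disjoint subsets of $V$ with $X,Y\neq\varnothing$. Juxtaposition denotes union and takes precedence over set difference. We write $\mathcal I\langle X,Y|Z\rangle$ if the triplet belongs to the relation $\mathcal I$. A *semi-graphoid* is a relation that satisfies

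- *symmetry:* $\mathcal I\langle X,Y|Z\rangle\Rightarrow\mathcal I\langle Y,X|Z\rangle$;
- *decomposition and weak union:* $\mathcal I\langle X,YW|Z\rangle\Rightarrow\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,W|YZ\rangle$;
- *contraction:* the converse of the previous implication.

By *Pearl's conditions* [9] we mean these axioms together with

- *composition:* $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,W|Z\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$;
- *intersection:* $\mathcal I\langle X,Y|ZW\rangle\wedge\mathcal I\langle X,W|ZY\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$;
- *weak transitivity:* $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,Y|Z\gamma\rangle\Rightarrow\mathcal I\langle X,\gamma|Z\rangle\vee\mathcal I\langle\gamma,Y|Z\rangle$;
- *chordality:* $\mathcal I\langle\alpha,\beta|\gamma\delta\rangle\wedge\mathcal I\langle\gamma,\delta|\alpha\beta\rangle\Rightarrow\mathcal I\langle\alpha,\beta|\gamma\rangle\vee\mathcal I\langle\alpha,\beta|\delta\rangle$.

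Here Greek letters denote single variables. The following notions are from [16, 18, 19].

**Definition 2.1 (Stability and dominance)** *A triplet $\langle X,Y|Z\rangle$ is* saturated *if $XYZ=V$. It is* stable *in $\mathcal I$ if $\mathcal I\langle X,Y|ZW\rangle$ for all $W\subseteq V\setminus XYZ$. It* s-dominates *$\langle T,U|W\rangle$ if $T\subseteq X$, $U\subseteq Y$ and $Z\subseteq W$, and it* o-dominates *that triplet if in addition $W\subseteq XYZ$.*

The *maximally o-dominant* triplets of $\mathcal I$ are its maximal elements under o-dominance, and we denote their number by $d(\mathcal I)$. The *maximally s-dominant* triplets are the maximal elements under s-dominance among the stable triplets, and we denote their number by $s(\mathcal I)$. A triplet and its mirror image are counted separately.

Maximality can be checked one variable at a time (cf. [10]).

**Lemma 2.2** *A triplet $\langle X,Y|Z\rangle$ of a semi-graphoid $\mathcal I$ is maximally o-dominant if and only if there is no $w\notin XY$ with $\mathcal I\langle Xw,Y|Z\setminus w\rangle$ or $\mathcal I\langle X,Yw|Z\setminus w\rangle$.*

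*Proof.* Both triplets strictly o-dominate the given one. Conversely, let $\langle X',Y'|Z'\rangle\in\mathcal I$ strictly o-dominate it. Then $X'\neq X$ or $Y'\neq Y$, say $w\in X'\setminus X$. The triplet $\langle Xw,Y|Z\setminus w\rangle$ is o-dominated by $\langle X',Y'|Z'\rangle$, and hence is in $\mathcal I$. □

We next relate the two kinds of dominance. For relations with a directed perfect map, saturation of the maximally s-dominant triplets is Theorem 5.5 of [19]. The property is a conditional form of the separability studied by Geiger and Heckerman [5]. We derive it from the axioms alone.

**Proposition 2.3 (Saturation)** *Let $\mathcal I$ be a semi-graphoid with composition and weak transitivity. Every stable triplet is o-dominated by a saturated triplet of $\mathcal I$. The maximally s-dominant triplets are precisely the maximally o-dominant triplets that are saturated.*

*Proof.* We prove the following for all $Z$ and all $U\subseteq V\setminus XYZ$, by induction on $|U|$: if $\mathcal I\langle X,Y|ZW\rangle$ for every $W\subseteq U$, then $XYU$ can be partitioned into $X'\supseteq X$ and $Y'\supseteq Y$ with $\mathcal I\langle X',Y'|Z\rangle$.

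The case $U=\varnothing$ is trivial, so let $\gamma\in U$. Apply the hypothesis to $U\setminus\gamma$, once with $Z$ and once with $Z\gamma$. Intersecting the two partitions gives disjoint sets $P\supseteq X$, $Q\supseteq Y$, $S$ and $T$ with
$$\mathcal I\langle PS,QT|Z\rangle\quad\text{and}\quad\mathcal I\langle PT,QS|Z\gamma\rangle .$$
Decomposition and weak transitivity give $\mathcal I\langle P,\gamma|Z\rangle$ or $\mathcal I\langle Q,\gamma|Z\rangle$. By symmetry we assume the former. Contraction gives $\mathcal I\langle P,QS\gamma|Z\rangle$. If $T\neq\varnothing$, composition with $\mathcal I\langle P,T|Z\rangle$ gives $\mathcal I\langle P,QST\gamma|Z\rangle$. This completes the induction, and $U=V\setminus XYZ$ yields the first assertion.

A saturated triplet of $\mathcal I$ is stable, it o-dominates exactly the triplets that it s-dominates, and it can be o-dominated only by saturated triplets. With the first assertion, both sets in the second assertion thus equal the set of maximal elements among the saturated triplets of $\mathcal I$. □

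For such relations the combined representation of [18] has the same $d(\mathcal I)$ entries as Studený's, and $s(\mathcal I)$ of them are stable.

## 3 Directed acyclic graphs and splits

Let $G=(V,E)$ be a directed acyclic graph (DAG). We write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the parents and children of $v$, and $\mathrm{fa}(v)=v\cup\mathrm{pa}(v)$ for its *family*. A set $A$ is *ancestral* if it contains the parents of its members, and $G_A$ is the subgraph induced by $A$. The *moral graph* joins any two vertices that lie in a common family.

We use the criterion of Lauritzen et al. [7]: $Z$ d-separates $X$ and $Y$ if and only if it separates them in the moral graph of $G_A$, where $A$ is the smallest ancestral set containing $XYZ$. The set $M_G$ of d-separated triplets satisfies Pearl's conditions [9]. A relation of the form $M_G$ is *DAG-isomorphic*, and $G$ is a *directed perfect map* for it. We write $d(G)$ and $s(G)$ for $d(M_G)$ and $s(M_G)$.

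The next definition involves an auxiliary family $\mathcal H$ of subsets of $V$, which is needed for an induction. Its members can be thought of as the parent sets of further variables that have been observed.

**Definition 3.1 (Split)** *Let $(X,Y,Z,R)$ be a partition of $V$ into possibly empty parts. A set is* mixed *if it meets $R$, or meets both $X$ and $Y$. The* blocks *are the members of $\mathcal H$ and the families $\mathrm{fa}(v)$ with $v\notin R$. The partition is a* split *of $(G,\mathcal H)$ if*

**P1:** *no block is mixed;*

**P2:** *every $z\in Z$ lies in a block that meets $X$ and in a block that meets $Y$;*

**P3:** *$\mathrm{pa}(r)$ is mixed for every $r\in R$.*

The set of splits is denoted by $\Sigma(G,\mathcal H)$. The splits of $G$ are the members of $\Sigma(G)=\Sigma(G,\varnothing)$. Note that P1 makes $XYZ$ ancestral.

If $X$ or $Y$ is empty, then $Z=\varnothing$ by P2, and $R=\varnothing$ by P3 applied to a topologically first element of $R$. For $V\neq\varnothing$ there are thus exactly two such splits, which we call *trivial*.

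**Theorem 3.2 (Dominant triplets)** *A triplet $\langle X,Y|Z\rangle$ is maximally o-dominant in $M_G$ if and only if $(X,Y,Z,R)$, with $R=V\setminus XYZ$, is a split of $G$. It is maximally s-dominant if and only if in addition $R=\varnothing$.*

*Proof.* By the moral graph criterion, P1 holds if and only if $XYZ$ is ancestral and $\langle X,Y|Z\rangle\in M_G$.

Let the triplet be maximally o-dominant, and let $A$ be the smallest ancestral set containing $XYZ$. Delete $Z$ from the moral graph of $G_A$, and let $X'$ be the union of the components that meet $X$. Then $\langle X',A\setminus X'Z\,|\,Z\rangle$ is in $M_G$ and o-dominates the triplet. Hence $A=XYZ$, and P1 holds. If $z\in Z$ lies in no block that meets $Y$, then moving $z$ to $X$ preserves P1. If $r\in R$ has $\mathrm{pa}(r)\subseteq XZ$, then moving $r$ to $X$ preserves P1. These moves and their mirror images contradict maximality, so P2 and P3 hold.

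Conversely, the triplet of a split is in $M_G$ by P1. We apply Lemma 2.2. A vertex $w\in Z$ has moral neighbours in both $X$ and $Y$ by P2, so it cannot join either set. From a vertex $w\in R$ we follow parents within $R$ until we reach a vertex $r$ without parents in $R$. By P3, $r$ has a parent in $X$ and a parent in $Y$. These are adjacent in the moral graph of every ancestral set containing $w$, so $w$ cannot join either set.

The last assertion follows from Proposition 2.3. □

In particular $d(G)=|\Sigma(G)|-2$ for $n\geq1$. The graph $a\to c\leftarrow b$ has $d(G)=2$ and $s(G)=0$. The existence of a saturated triplet asserted in [19, Lemma 5.2] therefore has exceptions, and we do not use it.

The set $X$ does not determine a split. In the graph with arcs $a\to c$, $b\to c$, $b\to e$ and $c\to e$, both $\langle a,b|\varnothing\rangle$ and $\langle a,e|bc\rangle$ are maximally o-dominant. Attaching $k$ copies of $b,c,e$ to the same vertex $a$ gives $2^k$ splits with $X=\{a\}$.

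## 4 Properties of splits

Throughout this section, $v$ is a sink of $G$ that lies in no member of $\mathcal H$, and $P=\mathrm{pa}(v)$. The only block that can contain $v$ is $\mathrm{fa}(v)$, so P1 and P2 exclude $v\in Z$.

We define the *reduction* $\sigma^-$ of a split $\sigma=(X,Y,Z,R)$. If $v\in R$, we delete $v$. If $v\in X$, we let $Q\subseteq P$ be the set of all $z\in Z$ for which $\mathrm{fa}(v)$ is the only block that contains $z$ and meets $X$, and we put
$$\sigma^-=(X\setminus v,\;YQ,\;Z\setminus Q,\;R).$$
If $v\in Y$, we proceed in the same way with $X$ and $Y$ interchanged.

**Lemma 4.1 (Reduction)** *The map $\sigma\mapsto\sigma^-$ takes $\Sigma(G,\mathcal H)$ onto $\Sigma(G-v,\mathcal H)$. The preimages of $(X,Y,Z,R)$ are among*
$$(X,Y,Z,Rv),\qquad (Xv,\,Y\setminus P,\,Z\cup(Y\cap P),\,R),\qquad (X\setminus P,\,Yv,\,Z\cup(X\cap P),\,R),$$
*and at least one preimage leaves all vertices other than $v$ in place.*

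*Proof.* If $v\in R$, then deleting $v$ affects no block and no other parent set. Now let $v\in X$. The blocks of $\sigma^-$ are those of $\sigma$ other than $\mathrm{fa}(v)$. None of them meets both $X$ and $Q$, so P1 holds. A vertex of $Z\setminus Q$ retains a block that meets $X\setminus v$, by the definition of $Q$. It also retains a block that meets $Y$, since $\mathrm{fa}(v)$ does not meet $Y$. So P2 holds. No parent set contains $v$, so P3 is preserved. The case $v\in Y$ is symmetric.

If $v\in X$, then $P$ misses $Y$ in $\sigma$, so $Q$ is the intersection of $P$ with the second part of $\sigma^-$. This gives the list of possible preimages.

Finally, given a split of $(G-v,\mathcal H)$, add $v$ to $R$ if $P$ is mixed. Otherwise add it to $X$ if $P\subseteq XZ$, and to $Y$ if not. The result is a split that reduces to the given one. □

The lemma allows a factor 3 for each vertex. The following inequality brings this down to 2. Its two terms correspond to marginalising over $v$ and conditioning on $v$.

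**Theorem 4.2 (Sink inequality)** *We have*
$$|\Sigma(G,\mathcal H)|\;\le\;|\Sigma(G-v,\mathcal H)|+|\Sigma(G-v,\mathcal H\cup\{P\})| .$$

*Proof.* Denote the two sets on the right by $\Sigma^-$ and $\Sigma^+$. We construct an injection into their disjoint union. For $\sigma=(X,Y,Z,R)$ we distinguish four cases.

a. $v\in R$. We map $\sigma$ to $\sigma^-\in\Sigma^-$. In the image, $P$ is mixed.

b. $v\in XY$ and $P\not\subseteq Z$. Then $P$ meets the part that contains $v$, so $P$ can replace the block $\mathrm{fa}(v)$ in P1 and P2. We delete $v$ and obtain a member of $\Sigma^+$ with $P\not\subseteq Z$. The part of $v$ can be read from $P\setminus Z$.

c. $v\in XY$, $P\subseteq Z$ and $Q\neq\varnothing$. We map $\sigma$ to $\sigma^-\in\Sigma^-$. In the image, $P$ is neither mixed nor contained in the third part. We recover $Q$ as the subset of $P$ outside the third part, and $v$ belongs to the side opposite to $Q$.

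d. $v\in XY$, $P\subseteq Z$ and $Q=\varnothing$. Then $\sigma^-$ is obtained by deleting $v$. It belongs to both $\Sigma^-$ and $\Sigma^+$, because a block within $Z$ has no effect on P1–P3. We map $\sigma$ to the copy in $\Sigma^-$ if $v\in X$, and to the copy in $\Sigma^+$ if $v\in Y$. In the image, $P\subseteq Z$.

Within each case the image determines $\sigma$. The position of $P$ distinguishes cases a, c and d in $\Sigma^-$, and cases b and d in $\Sigma^+$. □

The last property of this section ties the whole representation to the stable parts of the ancestral subgraphs.

**Lemma 4.3 (Ancestral sets)** *For every DAG $G$,*

1. *$d(G)\le\sum_A s(G_A)$, where $A$ ranges over the ancestral sets;*
2. *if $A_0\supseteq A_1\supseteq\dots\supseteq A_r$ are ancestral, and $G_{A_i}$ has $N_i$ splits with $Z\not\subseteq A_{i+1}$, then $d(G)\ge\sum_{i<r}N_i$.*

*Proof.* A non-trivial split $(X,Y,Z,R)$ of $G$ yields the non-trivial split $(X,Y,Z,\varnothing)$ of $G_{XYZ}$. This proves 1.

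For 2, add the vertices outside $A_i$ in topological order. By Lemma 4.1, every split of $G_{A_i}$ extends to a split of $G$ with the same $Z$, without moving a vertex of $A_i$. For the splits counted, the extensions are non-trivial, and $Z$ determines $i$. □

## 5 The largest number of dominant triplets

We now apply the sink inequality until no suitable sink remains.

**Proposition 5.1** *For every DAG $G$ on $n$ vertices and every family $\mathcal H$, we have $|\Sigma(G,\mathcal H)|\le2^n$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. If some sink lies in no member of $\mathcal H$, then Theorem 4.2 gives the bound $2^{n-1}+2^{n-1}$.

Otherwise P1 implies that the ancestral set $XYZ$ contains every sink. So $R=\varnothing$, and all splits have the same blocks. By P1 and P2, $Z$ consists of the vertices outside $X$ that share a block with a vertex of $X$. The split is thus determined by $X$. □

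**Theorem 5.2 (Maximum size)** *Every DAG $G$ on $n\ge1$ vertices satisfies*
$$d(G)\le 2^n-2,$$
*with equality if and only if $G$ has no arcs.*

*Proof.* The bound follows from Theorem 3.2 and Proposition 5.1. If there are no arcs, then every partition $(X,V\setminus X,\varnothing,\varnothing)$ is a split.

Now suppose that $G$ has an arc, and let $v$ be a sink. If $G-v$ has an arc, then $|\Sigma(G-v)|<2^{n-1}$ by induction, and Theorem 4.2 gives $|\Sigma(G)|<2^n$. Otherwise all arcs enter $v$. The only block that can have more than one element is $\mathrm{fa}(v)$, so $Z=\varnothing$ by P1 and P2. The vertices other than $v$ lie in $XY$ by P3. Their positions determine that of $v$, since $\mathrm{pa}(v)\ne\varnothing$. Hence $|\Sigma(G)|\le2^{n-1}$. □

For comparison we consider two larger classes of relations.

**Proposition 5.3** *For $n=4m$ there is a discrete probability distribution whose independence relation has $d(\mathcal I)=\Omega(4^n/n)$. Every semi-graphoid with composition and intersection has $d(\mathcal I)\le2\,(5/2)^n$.*

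*Proof.* We use the standard polynomial representation of uniform matroids. Let $f$ and $g$ be independent uniformly random polynomials, of degrees less than $m$ and $3m$, over a prime field with $p>n$ elements. Let variable $i$ be $(f(i),g(i))$. A set of $k$ variables has entropy $(\min(k,m)+\min(k,3m))\log p$. So $\mathcal I\langle X,Y|Z\rangle$ holds exactly if neither $m$ nor $3m$ lies strictly between $|Z|$ and $|XYZ|$. By Lemma 2.2, all triplets with $|Z|=m$ and $|XYZ|=3m$ are maximally o-dominant. Their number is
$$\frac{n!}{m!\,m!\,(2m)!}\,(2^{2m}-2)=\Theta(4^n/n).$$

For the second assertion, fix $S\subseteq V$, and suppose that $\mathcal I\langle x,Y|S\setminus xY\rangle$ for all $x\in X$. Intersection gives $\mathcal I\langle X\cap S,Y|S\setminus XY\rangle$, and composition gives $\mathcal I\langle X\setminus S,Y|S\setminus Y\rangle$, where a statement with an empty side is omitted. Contraction gives $\mathcal I\langle X,Y|S\setminus XY\rangle$. Applying this argument to both sides, and using decomposition and weak union for the converse, we obtain
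$$\mathcal I\langle X,Y|S\setminus XY\rangle\iff\mathcal I\langle x,y|S\setminus xy\rangle\ \text{ for all }x\in X,\ y\in Y .$$
The cases $S\cap XY=\varnothing$ and $S\supseteq XY$ of this equivalence are in [10].

Now let $\langle X,Y|Z\rangle$ be maximally o-dominant, and let $Z\subseteq S\subseteq XYZ$. By maximality, $Y$ is the set of all $y\notin X$ with $\mathcal I\langle x,y|S\setminus xy\rangle$ for every $x\in X$. The pair $(S,X)$ therefore determines the triplet. Each triplet has $2^{|X|+|Y|}$ such sets $S$, so the number of triplets with $|X|\le|Y|$ is at most $\sum_S\sum_X4^{-|X|}=(5/2)^n$. □

## 6 The typical number of dominant triplets

Let $\mathbf G_n$ be a uniformly random DAG on $n$ labelled vertices. We shall see that $\mathbf G_n$ has $O(n)$ ancestral sets on average, and that the stable part of each is governed by its last $\Theta(\log n)$ vertices. Lemma 4.3 then gives the total. All implied constants are absolute.

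A *cut* of type $(n_1,\dots,n_t)$ is an ordered partition of $V$ into parts of these sizes, with no arc from a later part to an earlier one. In the *product model* of this type the partition is fixed, the parts carry independent uniformly random DAGs, and each arc from an earlier to a later part is present independently with probability $1/2$.

**Lemma 6.1 (Cuts)** *There is a constant $c$ with the following property. Let $f\geq0$ be a function of a DAG and a cut that is invariant under relabelling. The expected sum of $f$ over the cuts of $\mathbf G_n$ of type $(n_1,\dots,n_t)$ is at most $c^{t-1}$ times the expectation of $f$ in the product model.*

*Proof.* Let $a_n$ be the number of labelled DAGs on $n$ vertices. Robinson [11] and Stanley [14] showed that $b_n=a_n\rho^n/(n!\,2^{\binom n2})$ has a positive finite limit, for a constant $\rho\approx1.488$. Counting pairs of a DAG and a cut shows that the expected sum equals the expectation in the product model multiplied by
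$$\frac1{a_n}\binom{n}{n_1,\dots,n_t}\prod_i a_{n_i}\prod_{i<j}2^{n_in_j}=\frac{b_{n_1}\cdots b_{n_t}}{b_n}.$$
The numbers $b_n$ are bounded above and away from zero. □

Let $\mathrm{anc}(G)$ be the number of ancestral sets of $G$. Taking $t=2$ and $f=1$ gives $\mathbb E\,\mathrm{anc}(\mathbf G_n)\le c(n+1)$.

We also use the familiar decomposition into *layers* (see [13]). The lowest layer $L_1$ consists of the sinks, and $L_i$ consists of the sinks that remain after deleting $L_1,\dots,L_{i-1}$. Let $w(G)$ be the largest size of a layer. Any subset of a layer, together with all higher layers, is ancestral. Hence
$$\mathbb E\,2^{w(\mathbf G_n)}\le\mathbb E\,\mathrm{anc}(\mathbf G_n)\le c(n+1).\tag{1}$$

Given the layers, the arcs from higher to lower layers are independent fair coins, conditioned on the event that each vertex of each $L_i$, $i\geq 2$, has a child in $L_{i-1}$. This event is increasing in the set of arcs. Harris's inequality [6] therefore gives:

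**(H)** Given the layers, the expectation of a decreasing function of the arc set is at most its expectation under independent fair coins.

For $X\subseteq V$, let $D(X)$ consist of $X$ and all children of its members. Two vertices $x,y$ share a family exactly if $D(x)\cap D(y)\ne\varnothing$. Put
$$X^\perp=\{y\in V: D(y)\cap D(X)=\varnothing\}.$$
By P1 and P2, the splits with $R=\varnothing$ correspond to the pairs $(X,Y)$ with $Y=X^\perp$ and $X=Y^\perp$. Since $X^{\perp\perp\perp}=X^\perp$, every set $X$ gives such a pair $(X^{\perp\perp},X^\perp)$.

We write $u(G)$ for the number of distinct sets $D(X)$. Estimating it is closely related to counting maximal bicliques in a random bipartite graph, for which superpolynomial estimates are known [4, 12]. We prove the bounds that we need directly.

**Lemma 6.2 (Unions)** *Let $k\to\infty$ and $\mu=\log(k/\log k)$. Then*

1. *$\mathbb E\,u(\mathbf G_m)\le2^{\mu^2+O(\mu)}$, uniformly for $m\le k$;*
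2. *for even $k$, we have $u(\mathbf G_k)-\mathrm{anc}(\mathbf G_k)\ge2^{\mu^2-O(\mu)}$ with probability tending to 1.*

*Proof.* For 1, let $\ell=\lceil\mu\rceil$. Condition on the layers, and order the vertices from the highest layer down. For a set $X$ with $|X|\ge\ell$, let $X_0$ consist of its first $\ell$ elements, the last of which lies in $L_i$, say. Then $D(X)$ is the union of $D(X_0)$, a subset of $L_i$, and a subset of
$$M(X_0)=(L_1\cup\dots\cup L_{i-1})\setminus D(X_0).$$
For fixed $X_0$, (H) gives $\mathbb E\,2^{|M(X_0)|}\le(1+2^{-\ell})^k\le k^2$. A set $X$ with $|X|<\ell$ contributes a single union. There are at most $(ek/\ell)^\ell$ sets of size at most $\ell$, so (1) yields
$$\mathbb E\,u(\mathbf G_m)\le(ek/\ell)^\ell\,k^2\,c(k+1).$$
Since $\log(ek/\ell)=\mu+O(1)$ and $\log k=O(\mu)$, the first assertion follows.

For 2, let $h=k/2$ and $j=\lfloor\log(h/(4\log h))\rfloor$. Consider the product model of type $(h,h)$, with parts $B_1$ and $B_2$. Call a $j$-subset $X$ of $B_1$ *closed* if every $x\in B_1\setminus X$ has a child in $B_2\setminus D(X)$. Distinct closed sets have distinct $D(X)$. A given $X$ fails to be closed with probability at most
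$$h\,(1-2^{-j-1})^h\le h\,e^{-2\log h}\le1/h .$$
By Markov's inequality, $u<\frac12\binom hj$ has probability at most $2/h$ in the product model. Every DAG on $k$ vertices has a cut of type $(h,h)$, so by Lemma 6.1 this event has probability at most $2c/h$ for $\mathbf G_k$. Finally, $\binom hj\ge(h/j)^j=2^{\mu^2-O(\mu)}$, and (1) gives $\mathrm{anc}(\mathbf G_k)\le\frac14\binom hj$ with probability tending to 1. □

For $k=\Theta(\log n)$ we have $\mu=\lambda+O(1)$, where $\lambda=\log(\log n/\log\log n)$. Note also that $\log n=2^{O(\lambda)}$.

**Proposition 6.3 (Upper bound)** *With probability tending to 1, we have $s(\mathbf G_n)\le2^{\lambda^2+O(\lambda)}$ and $d(\mathbf G_n)\le n\,2^{\lambda^2+O(\lambda)}$.*

*Proof.* Let $K=\lceil12\log n\rceil$. For a DAG $G$ on $m\le n$ vertices, let $B$ be the smallest union $L_1\cup\dots\cup L_i$ with at least $K$ elements, or the whole vertex set if $m<K$. Call $G$ *regular* if $w(G)\le K$ and any two vertices outside $B$ have a common child in $B$. By (1) and (H), the probability that $\mathbf G_m$ is not regular is at most
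$$c(n+1)2^{-K}+n^2(3/4)^K=O(n^{-2}).$$

Let $G$ be regular. Then $|B|\le2K$, and a split with $R=\varnothing$ has $X\subseteq B$ or $Y\subseteq B$ by P1. If $X\subseteq B$, then $D(X)$ is the same in $G$ as in $G_B$, and it determines $Y=X^\perp$ and $X=Y^\perp$. Hence $s(G)\le2u(G_B)$.

Write $s'(G)=s(G)$ for regular $G$, and $s'(G)=0$ otherwise. The complement of $B$ is ancestral, so Lemmas 6.1 and 6.2 give
$$\mathbb E\,s'(\mathbf G_m)\le2c\sum_{k\le2K}\mathbb E\,u(\mathbf G_k)\le2^{\lambda^2+O(\lambda)}$$
for all $m\le n$.

We apply Lemma 6.1 once more, now to the ancestral sets $A$ of $G=\mathbf G_n$. The expected number of sets $A$ for which $G_A$ is not regular is $O(1/n)$. The expectation of $\sum_As'(G_A)$ is at most $n\,2^{\lambda^2+O(\lambda)}$. Both assertions follow from Markov's inequality, with a factor $2^\lambda$, and Lemma 4.3. □

**Proposition 6.4 (Lower bound)** *With probability tending to 1, we have $s(\mathbf G_n)\ge2^{\lambda^2-O(\lambda)}$ and $d(\mathbf G_n)\ge n\,2^{\lambda^2-O(\lambda)}$.*

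*Proof.* Let $k=2\lfloor\frac14\log n\rfloor$, and let $N=2^{\lambda^2-O(\lambda)}$ be the lower bound of Lemma 6.2 for this $k$. Call a cut $(T,B,F)$ with $|B|=k$ *good* if

- every subset of $B$ equals $\mathrm{ch}(t)\cap B$ for some $t\in T$, and
- $u(G_B)-\mathrm{anc}(G_B)\ge N$.

Consider a product model with $|T|\ge n/2$. The first condition fails with probability at most $2^k(1-2^{-k})^{n/2}\le\sqrt n\,e^{-\sqrt n/2}$. The second fails with probability $o(1)$. By Lemma 6.1 there is a sequence $\varepsilon_n\to0$ such that, for each such type, the probability that $\mathbf G_n$ has a cut of that type which is not good is at most $\varepsilon_n$.

We claim that for a good cut, $G_{TB}$ has at least $N$ splits with $R=\varnothing$ and $Z\cap B\ne\varnothing$. We work in $G_{TB}$. For $X_0\subseteq B$, the set $U=D(X_0)$ is the same as in $G_B$. Consider the split with $Y=X_0^\perp$ and $X=Y^\perp$. Some $t\in T$ has $\mathrm{ch}(t)\cap B=B\setminus U$, and this $t$ lies in $Y$. Hence
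$$D(Y)\cap B=B\setminus U,$$
so distinct sets $U$ give distinct splits. Suppose that $B\setminus U$ is not ancestral in $G_B$. Then some $z\in U$ has a child in $B\setminus U$. The set $D(z)$ meets both $U$ and $D(Y)$, so $z$ is in neither $Y$ nor $X$, and thus $z\in Z$. At least $u(G_B)-\mathrm{anc}(G_B)$ sets $U$ are of this kind, which proves the claim.

Now choose a topological order of $\mathbf G_n$ by any fixed rule. Let $r=\lfloor n/(2k)\rfloor$, and let $A_i$ consist of the first $n-ik$ vertices, for $0\le i\le r$. For $i<r$, the cut $(A_{i+1},A_i\setminus A_{i+1},V\setminus A_i)$ is good with probability at least $1-\varepsilon_n$. With probability at least $1-3\varepsilon_n$, the cut for $i=0$ and at least half of all these cuts are good. Then $s(\mathbf G_n)\ge N$, and Lemma 4.3 gives $d(\mathbf G_n)\ge rN/2=n\,2^{\lambda^2-O(\lambda)}$. □

The two propositions combine into the main result of this section.

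**Theorem 6.5 (Typical size)** *There is a constant $C$ such that, for a fraction $1-o(1)$ of the DAGs $G$ on $n$ labelled vertices, both $s(G)$ and $d(G)/n$ lie between*
$$2^{\lambda^2-C\lambda}\quad\text{and}\quad2^{\lambda^2+C\lambda},\qquad\text{where }\lambda=\log\frac{\log n}{\log\log n}.$$
*The same holds for a fraction $1-o(1)$ of the DAG-isomorphic relations on $n$ variables.*

*Proof.* The first assertion is Propositions 6.3 and 6.4. Schmid and Sly [13, Theorem 1.3] proved that the number of Markov equivalence classes, that is, of DAG-isomorphic relations, is asymptotic to a positive constant times $a_n$. The exceptional relations are no more numerous than the exceptional DAGs, of which there are $o(a_n)$. □

The stable part thus typically needs fewer triplets than any positive power of $n$, but more than any power of $\log n$.

The theorem also quantifies Peña's comparison [10] with elementary triplets, in which $X$ and $Y$ are singletons. By Lemma 6.1 for type $(n-1,1)$, in almost every DAG each sink $v$ has at least $n/3$ vertices outside its family. The single triplet $\langle v,V\setminus\mathrm{fa}(v)\,|\,\mathrm{pa}(v)\rangle$ then o-dominates at least $2^{n/3-1}$ elementary triplets.

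## 7 Application to network construction

A candidate network can be compared with an elicited relation by listing the network's dominant triplets. Lemma 4.1 allows this by a vertex-by-vertex search, of the kind used by Tsukiyama et al. [17] for maximal independent sets.

**Proposition 7.1 (Listing)** *The maximally o-dominant triplets of a DAG $G=(V,E)$ can be listed without repetition with delay $O(n(n+|E|))$. For almost every DAG the total time is $n^{4+o(1)}$.*

*Proof.* Let $G_i$ be induced by the first $i$ vertices of a topological order. Reduction arranges the splits of $G_0,\dots,G_n$ into a rooted tree. By Lemma 4.1, every node of depth less than $n$ has a child. Its children are found by checking P1–P3 and the reduction for three candidates, in time $O(n+|E|)$. Depth-first search takes $O(n)$ steps between consecutive leaves, and only the two trivial leaves are discarded. Theorem 6.5 gives the total time. □

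Before any network is built, one may ask whether a perfect map exists at all. It is stated in [19] that transitivity of the stable part is not implied by Pearl's conditions. Proposition 2.3 shows that it is implied: a stable triplet extends to a saturated one, and every triplet that the latter dominates is stable. The saturation test of [19] is therefore a fast way of detecting certain violations of Pearl's conditions.

Theorem 5.2 supplies a second linear-time test, which rejects a relation if it has more than $2^n-2$ maximally o-dominant triplets. This test does go beyond Pearl's conditions. The example below uses statements so far apart that no axiom applies to them, an idea exploited for gaussoids by Boege and Kahle [2].

**Proposition 7.2** *For odd $n\ge9$ there is a relation that satisfies Pearl's conditions, and hence passes the saturation test, but has $d(\mathcal I)\ge2^n$.*

*Proof.* Let $\mathcal I$ consist of all triplets $\langle2i-1,2i\,|\,Z\rangle$ with $1\le i\le(n-1)/2$ and $|Z|$ odd, together with their mirror images. All triplets are elementary, and each variable has at most one partner. Decomposition, weak union, contraction, composition and intersection therefore hold vacuously. Weak transitivity and chordality hold vacuously because all conditioning sets have odd size. Each of the $(n-1)2^{n-3}\ge2^n$ triplets is maximally o-dominant. □

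## 8 Conclusion

We described the dominant triplets of a directed perfect map as splits of its vertex set. This description gave their exact maximum number, their typical number up to a polylogarithmic factor, the corresponding typical number for the stable part, and a listing algorithm with polynomial delay.

The typical bound refers to the uniform distribution, under which graphs are dense. Sparse networks can have exponentially many dominant triplets, as the graph without arcs shows, and the transition between the two regimes remains to be studied. We also leave open whether the bound $2^n-2$ extends to networks with hidden variables and to regular Gaussian distributions. For both classes Proposition 5.3 gives $2\,(5/2)^n$, and Proposition 7.2 shows that Pearl's conditions alone cannot give the sharper bound.
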